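# Exact Data Smashing of Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Lipson proposed comparing two data streams by colliding them, so that flat white noise comes out precisely when the streams share a source. We determine when this can be done for hidden Markov sources. Suppose the rank of each source, which is generically its number of hidden states, is known only to lie between $a$ and $b$. Then an annihilation circuit exists if and only if $b<2a$. Below this threshold a finite-state circuit suffices. On equal sources its output is exactly flat white noise, from the first symbol, for any initial states and however slowly the source mixes. On unequal sources its output is biased. A second circuit keeps this exactness and achieves a constant bias with polynomial data and time. At or above the threshold no algorithm of any kind succeeds. The construction splits the Cayley–Hamilton identity between the streams, and also yields exact tests for the rank of one source and for the number of distinct sources among many.

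## I. Motivation & Contribution

Two runs of the same random machine need not look alike. Can a device that has never seen the machine cancel one run against the other?

Chattopadhyay and Lipson [1] proposed such a device and called its operation *data smashing*. It takes two symbol streams and is meant to return flat white noise (FWN), that is, independent uniform symbols, exactly when the sources agree. Comparing two unknown processes would then reduce to checking whether a coin is fair. No threshold would have to be calibrated against an unknown mixing time.

Their principle was stated for all probabilistic finite state automata (PFSAs) with positive transition probabilities. We show that in this generality no circuit can satisfy it. We then identify the prior knowledge that makes it true for hidden Markov sources, whose states need not be recoverable from the symbols: **the rank must be known to within a factor of two.**

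Sections II–IV describe the ideas and results. Sections V–VII prove correctness, Section VIII proves polynomial efficiency, and Section IX proves that the threshold cannot be improved.

## II. Anti-streams

In [1], each stream has its own anti-stream. Here one family of random probe words serves all sources of bounded rank.

Take independent binary streams with laws $\mu$ and $\nu$, both produced by the same two-state hidden Markov model. Then
$$\sum_{\pi}\operatorname{sgn}(\pi)\,\mu\big(0^{\pi(0)}1\,0^{\pi(1)}1\big)\,\nu\big(0^{\pi(2)}1\big)=0,$$
where $\pi$ permutes the run lengths $0,1,2$. Indeed, a run of $j$ zeros acts on the hidden state as the $j$th power of a $2\times2$ matrix, and three such powers are linearly dependent. Even and odd arrangements are therefore equally likely. If the second stream uses a different matrix, the cancellation can fail.

Table I gives the general operation for $k$ streams and a bound $b$. A *template* $T$ consists of:

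- slots $i=0,\dots,b$, each assigned to a stream $s_i$;
- two margin words $y_i,y_i'$ for each slot;
- filler words $z_1,\dots,z_M$, where $M=b(b+1)/2$.

**Table I. One collision with template $T$**

| Step | Procedure |
|---|---|
| 1 | Draw a uniform permutation $\pi$ of $\{0,\dots,b\}$, and shuffle the fillers uniformly. |
| 2 | Deal the fillers in order, $\pi(i)$ of them to slot $i$. Slot $i$ spells $y_i$, then its fillers, then $y_i'$. |
| 3 | Concatenate the slots of stream $s$, in order, into a probe word $w_s$. |
| 4 | Read as many symbols from each stream as its probe has. If all probes match, write $\operatorname{sgn}(\pi)$. Otherwise write a fresh fair sign. |
| 5 | Independently for each stream, skip one symbol with probability $1/2$. |

As in [1], circuits have their own fair coins. The difficulty is to produce exact noise on equal sources while responding to all unequal ones.

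## III. The Hidden Models

The *rank* of a source is the rank of its matrix of word probabilities $[\mu(uv)]_{u,v}$. A hidden Markov model (HMM) with $n$ states has rank at most $n$, and generically exactly $n$ [11]. PFSAs are special HMMs.

Several sources have a *joint rank* $R$, obtained by stacking their matrices. For ergodic sources, $R$ is the sum of the ranks of the *distinct* sources present. Suppose two sources have ranks in $[a,b]$. If they are equal then $R\le b$, and if they differ then $R\ge2a$.

## IV. Key Insight: Annihilation Detects Joint Rank

The collisions of Table I are all unbiased exactly when $R\le b$. We establish the following.

1. **Exact annihilation** (Proposition 3). One circuit returns FWN whenever $R\le b$, and a biased stream for all ergodic sources with $R>b$, including sources of infinite rank.
2. **Polynomial efficiency** (Proposition 4). For $b<2a$, a constant bias is attainable at polynomial cost, with no loss of exactness.
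3. **Optimality** (Proposition 5). Every circuit that returns FWN on equal ergodic sources of rank at most $b$ is blind to every ergodic pair with $R\le b$.

The factor-of-two threshold follows (Corollary 4). The output bias can also be made to converge to the model distance of [1] (Corollary 3).

With one stream, the first result is an exact test of the hypothesis "rank at most $b$". With many streams, each of rank $n$, the choice $b=cn$ gives an exact test of "at most $c$ distinct sources".

### A. Contrast with the State of the Art

The exact procedures of von Neumann [2], Elias [3] and Blum [4], and exact tests of Markov order [5], rely on rearrangements of the data that preserve probability. They require observed states.

For hidden states there are consistent order estimators [9] and spectral learning algorithms [10], [11]. These do not supply an exact null distribution. The determinantal equations of HMMs [12] are nonlinear in the word probabilities, so evaluating them directly without bias calls for many independent runs.

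Ryabko [7] proved that consistent tests exist for hypotheses that are weakly closed and closed under ergodic decomposition, with bounded HMM order as an example. Those tests bound the error level without making it exact, and come with no polynomial guarantee. Without a complexity bound, discrimination is impossible [6]. Section IX adapts the slow-switching idea used in this literature [6], [8].

Our algebra starts from the classical identity of algebraicity for matrices [14]. The closest use we know is by Navascués and Vértesi [13], who built operators from matrix identities that annihilate matrix product states of bounded bond dimension. To our knowledge, the splitting across streams, the sharp threshold and the polynomial construction are new.

### B. Limitations & Assumptions

The streams must be independent. The lower bound $a$ concerns rank, which can be less than the number of states in a degenerate model. The polynomial in Section VIII has large degree, and we report no experiments.

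## V. Stochastic Processes & Their Rank

**Notation 1.** The alphabet $\Sigma$ is finite, with at least two symbols. The empty word is $\lambda$, and $S$ is the left shift on $\Sigma^{\mathbb N}$. The factor of $x$ in positions $t+1,\dots,t'$ is $x_{t+1}^{t'}$.

A *source* is a probability measure $\mu$ on $\Sigma^{\mathbb N}$, and $\mu(w)$ is the probability of the prefix $w$. "Ergodic" includes stationary.

A *polynomial* is a finite complex combination $p=\sum_w p(w)\,w$ of words. Polynomials multiply by concatenation, and scalars are multiples of $\lambda$. We put
$$\bar p(x)=\sum_{n\ge0}p(x_1^n),\qquad \mu(p)=\mathbf E_\mu\,\bar p,\qquad G_n=\frac1n\sum_{|w|<n}w .$$
Thus $G_n$ is a gap of uniformly random length less than $n$, and $\mu(pG_n)=\mu(p)$.

**Definition 1 (Circuit).** A *circuit* is a randomized procedure that writes symbols from a finite alphabet, each after reading finitely many input symbols. Its input streams are independent of each other and of its coins.

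A two-input circuit *annihilates* a class of sources if, for all $\mu,\nu$ in the class, its output is almost surely infinite and:

- is exactly FWN when $\mu=\nu$;
- almost surely has a word whose frequency fails to converge to its FWN value when $\mu\ne\nu$.

**Definition 2 (Rank).** Let $V(\mu)$ be the span of the functions $v\mapsto\mu(uv)$, over all words $u$. The rank of $\mu$ is $\dim V(\mu)$. The joint rank of $\mu_1,\dots,\mu_k$ is $R=\dim\sum_sV(\mu_s)$.

Conditioning each stream on a prefix, and deleting that prefix, cannot increase $R$. The next lemma is standard [15].

**Lemma 1 (Common Representation).** *We have $R\le b$ if and only if there are $b\times b$ matrices $A_\sigma$ for $\sigma\in\Sigma$, rows $\alpha_s$ and a column $\omega$ with*
$$\mu_s(w)=\alpha_sA_w\,\omega,\qquad A_w=A_{w_1}\cdots A_{w_n}.$$

*Proof.* The space $\sum_sV(\mu_s)$ is invariant under each map $\phi\mapsto\phi(\sigma\,\cdot)$. In a basis, let $A_\sigma$ represent this map on rows, let $\alpha_s$ represent $\mu_s$, and let $\omega$ be evaluation at $\lambda$. Pad with zeros if $R<b$. Conversely, the $b$ coordinates of $v\mapsto A_v\omega$ span a space containing every $V(\mu_s)$. ∎

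An HMM is such a representation with nonnegative $A_\sigma$, a stochastic sum $\sum_\sigma A_\sigma$, a probability vector $\alpha$, and $\omega$ all ones. It is *irreducible* if that sum is.

**Lemma 2 (Decoupling).** *For ergodic $\mu$ and polynomials $f_1,\dots,f_r$,*
$$\lim_{n\to\infty}\mu(f_1G_nf_2G_n\cdots G_nf_r)=\prod_i\mu(f_i).$$

*Proof.* By linearity, take the $f_i$ to be words. The expression is the probability that they occur in order, separated by independent random gaps. Fix all gaps but the last. By stationarity, replacing the final $G_nf_r$ with the scalar $\mu(f_r)$ changes the value by at most
$$\mathbf E\,\Big|\frac1n\sum_{t<n}\bar f_r\circ S^t-\mu(f_r)\Big|.$$
This bound does not depend on the fixed gaps, and tends to zero by the ergodic theorem. Induct on $r$. ∎

**Lemma 3 (Ranks Add).** *If $\mu_1,\dots,\mu_k$ are distinct and ergodic, then $R$ is the sum of their ranks. Moreover, if $\rho=(\mu_1+\mu_2)/2$ has finite rank, then $V(\rho)\supseteq V(\mu_1)$.*

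*Proof.* For $t\ne1$, choose a polynomial $e_t$ with $\mu_1(e_t)=1$ and $\mu_t(e_t)=0$. An affine function of a word whose two probabilities differ will do.

Suppose that $\sum_s\mu_s(p_sv)=0$ for all $v$. Replace $v$ with $vG_ne_2\cdots G_ne_k$. Lemma 2 gives $\mu_1(p_1v)=0$. The same holds for each index, so the spaces $V(\mu_s)$ are linearly independent.

Lemma 2 also gives $2\rho(e_2G_nuv)\to\mu_1(uv)$. A finite-dimensional space of functions is closed under pointwise limits, which proves the last claim. ∎

## VI. Algebraic Structure of a Collision

**Definition 3 (Collision Form).** For an assignment $s_0,\dots,s_b$ of slots to streams, and polynomials $y_i,y_i',X$, put
$$\Phi=\sum_\pi\operatorname{sgn}(\pi)\prod_{s=1}^k\mu_s\Big(\prod_{i:\,s_i=s}y_i\,X^{\pi(i)}\,y_i'\Big).\tag{1}$$
The inner product is taken in increasing order of $i$.

**Proposition 1 (Vanishing).** *If $R\le b$, then $\Phi=0$ for every choice of its arguments. The sources need not be stationary.*

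*Proof.* Use Lemma 1, and write $p(A)=\sum_wp(w)A_w$. The function
$$(Z_0,\dots,Z_b)\mapsto\sum_\pi\operatorname{sgn}(\pi)\prod_s\alpha_s\Big(\prod_{i:\,s_i=s}y_i(A)\,Z_{\pi(i)}\,y_i'(A)\Big)\omega$$
of $b+1$ matrices is multilinear and alternating. Its value at $Z_j=X(A)^j$ is $\Phi$. These matrices are linearly dependent by the Cayley–Hamilton theorem, so the value is zero. ∎

**Proposition 2 (Non-vanishing).** *If the sources are ergodic and $R>b$, then $\Phi\ne0$ for some choice of its arguments.*

*Proof.* Choose $b+1$ linearly independent functions $v\mapsto\mu_{s_i}(u_iv)$. There are then polynomials $v_0,\dots,v_b$ with
$$\mu_{s_i}(u_iv_j)=\mathbf 1_{i=j}.\tag{2}$$
Take $y_i=u_i$, $\;y_i'=v_iG_n$ and $X=\sum_{l=0}^b(l+1)\,v_lG_nu_l$. Then
$$y_iX^jy_i'=\sum_{l_1,\dots,l_j}\Big(\prod_{t=1}^j(l_t+1)\Big)(u_iv_{l_1})G_n(u_{l_1}v_{l_2})G_n\cdots(u_{l_j}v_i)G_n .$$
Insert this in (1) and let $n\to\infty$. By Lemma 2, each bracket $(u_lv_{l'})$ in slot $i$ is replaced by its mean under $\mu_{s_i}$. Equation (2) forces $l_1=i$, then $l_2=i$, and so on. Hence
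$$\Phi\to\sum_\pi\operatorname{sgn}(\pi)\prod_i(i+1)^{\pi(i)},$$
which is a nonzero Vandermonde determinant. ∎

The mean of the sign written in Table I is the *bias*
$$\beta_T=\mathbf E\Big[\operatorname{sgn}(\pi)\prod_s\mu_s(w_s)\Big].$$

**Corollary 1 (Templates Suffice).** *If $R\le b$, every $\beta_T$ is zero. If the sources are ergodic and $R>b$, some $\beta_T$ is nonzero. When $R$ is also finite, all words of this template can be taken shorter than $R^2$.*

*Proof.* Extend $\beta_T$ multilinearly to polynomial margins and fillers. Substituting $X=\sum_rt_rz_r$ in (1), the coefficient of $t_1\cdots t_M$ is $(b+1)!\,M!\,\beta_T$. Conversely, setting every filler equal to $X$ gives $(b+1)!\,\beta_T=\Phi$. So $\Phi$ vanishes identically if and only if all word templates have zero bias. Apply Propositions 1 and 2.

In a representation of dimension $R$, the bias depends on each template word $w$ linearly through $A_w$. The spans of $\{A_w:|w|\le n\}$ increase strictly until they stabilize, and have dimension at most $R^2$. Words shorter than $R^2$ therefore suffice. ∎

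## VII. Correctness of the Annihilation Circuit

Fix positive probabilities $q_T$ on all templates, with finite expected total word length. For example, assign slots uniformly, and draw each word with a geometric length and uniform symbols.

In each round the circuit draws a fresh template $T$ and performs Table I. It multiplies the result by an *orientation*. This is the sign of the sum of the earlier results for $T$, up to the last round whose number was a power of two. A zero sum has orientation $+1$.

**Proposition 3 (Exact Annihilation).** *This circuit almost surely reads $O(n)$ symbols to write $n$ signs, and:*

1. *If $R\le b$, its output is exactly FWN.*
2. *If the sources are ergodic and $R>b$, the average output converges almost surely to $\Delta=\sum_Tq_T|\beta_T|>0$.*

*Proof.* The numbers of symbols read in successive rounds are independent and identically distributed, with finite mean.

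(1) Condition on all symbols and coins of the earlier rounds, and on the current template. The unread streams remain independent and have joint rank at most $b$. By Corollary 1, the next result is fair. Its orientation is already determined, so the next output is fair too.

(2) Each round shifts the inputs by a random vector in $\mathbb Z_{\ge0}^k$ determined by that round's coins. We use Kakutani's random ergodic theorem [16, Ch. I]: the skew product driven by independent, identically distributed measure-preserving maps is ergodic if only constants are invariant under almost all of these maps.

By Step 5, for each stream there are two possible shifts that differ by one symbol of that stream alone. An invariant function is thus invariant under the shift of each stream separately. It is constant because each source is ergodic.

Consequently, the sum of the results for $T$ in the first $n$ rounds is $q_T\beta_Tn+o(n)$ almost surely. If $\beta_T\ne0$, the orientation eventually equals the sign of $\beta_T$. If $\beta_T=0$, the results in any interval between rounds $2^j$ and $2^{j+1}$ sum to $o(2^j)$, so the oriented total is $o(n)$. Either way, $T$ contributes $q_T|\beta_T|$ to the limit.

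Templates outside a large finite set occupy an arbitrarily small limiting fraction of rounds. We may therefore sum over $T$. Corollary 1 gives $\Delta>0$. ∎

**Corollary 2 (Finite Memory).** *For every $k,b,B$ there is a finite-state circuit whose output is FWN when $R\le b$, and has nonuniform limiting symbol frequencies for ergodic sources with $b<R\le B$.*

*Proof.* Draw $T$ uniformly from the finite set of templates whose words are shorter than $B^2$. Write the pair $(T,\text{result})$, without orientation. Corollary 1 and the preceding proof apply. ∎

For sources that give every word positive probability, the distance of [1] is
$$\Theta(\mu,\nu)=\frac{|\Sigma|-1}{|\Sigma|}\sum_w|\Sigma|^{-2|w|}\max_{\sigma\in\Sigma}\Big|\frac{\mu(w\sigma)}{\mu(w)}-\frac{\nu(w\sigma)}{\nu(w)}\Big|\in[0,1].$$

**Corollary 3 (Distance Between Sources).** *Let $b<2a$. On such sources, if ergodic and of rank in $[a,b]$, one circuit returns FWN when $\mu=\nu$ and has average output converging almost surely to $\Theta(\mu,\nu)$.*

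*Proof.* Cut the output of Proposition 3 into epochs of lengths $2^j$, with averages $\Delta_j$. Let $U_j$ be the randomized upper-tail binomial p-value of epoch $j$. For $j\ge1$, take the first $n_j=1+\lfloor2^{j-2}\Delta_{j-1}^2\rfloor$ binary digits of $U_j$, reading $0$ as $+1$ and $1$ as $-1$.

If $\mu=\nu$, then $U_j$ is uniform given everything before the epoch, so these signs are independent and fair. Otherwise $R\ge2a>b$ by Lemma 3, and $\Delta_j\to\Delta>0$. Hoeffding's inequality gives
$$U_j\le\exp(-2^{j-1}\Delta_j^2)<2^{-n_j}$$
for large $j$. So all but finitely many signs are $+1$.

Let $\hat\Theta_j$ be the plug-in estimate of $\Theta$ from the symbols preceding epoch $j$, using the defined terms with $|w|\le j$. It converges to $\Theta$ by the ergodic theorem. Keep each sign of epoch $j$ with probability $\hat\Theta_j$, and otherwise replace it with a fair sign. This preserves exactness. The martingale strong law gives the limit. ∎

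## VIII. Annihilation Efficiency

A probe in Table I may match with probability exponentially small in $b$. We now evaluate (1) as the determinant of $b+1$ random vectors. To serve as the bias of a sign, this determinant must be bounded on *every* input. We achieve this by letting each gap inspect the symbols it skips.

**Notation 2.** For a polynomial with scalar or Euclidean vector coefficients, let
$$\|p\|=\max_x\sum_{n\ge0}|p(x_1^n)|.$$
This norm is submultiplicative, is at most the $\ell_1$ norm of the coefficients, and satisfies $\|G_n\|=1$. Extending the count function of [1], put
$$\#^w(p)=\sum_{0\le t\le t'\le|w|}p\big(w_{t+1}^{t'}\big).$$

**Definition 4 (Memory).** A stationary source has *memory at most $\tau$* if
$$\Big|\sum_{t<n}\Big(\mathbf E\big[\psi(S^{|u|+t}x)\mid x\text{ begins with }u\big]-\mathbf E\psi\Big)\Big|\le\tau$$
for all $n$, all $u$ with $\mu(u)>0$, and all measurable $\psi$ with values in $[0,1]$.

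Every stationary irreducible HMM has finite memory. If its hidden chain has mixing time $t_{\rm mix}$, one may take $\tau=2t_{\rm mix}$.

Below we count arithmetic operations on real numbers, and treat singular value decomposition as a polynomial-time primitive.

**Proposition 4 (Polynomial Annihilation).** *Fix $a\le b<2a$, a word length $\ell\ge1$, and parameters $\tau\ge1$ and $\gamma,\delta\in(0,1]$. Let $D$ be the number of words of length at most $\ell$. There is a two-input circuit whose data and time per output sign are polynomial in $b,D,\tau,1/\gamma,1/\delta$, such that:*

1. *If $R\le b$, the output is exactly FWN. No other assumption is needed.*
2. *Each sign is $+1$ with probability at least $4/5$, given the past, provided that:*
   - *both sources are stationary with memory at most $\tau$;*
   - *both matrices $H_s=[\mu_s(uv)]_{|u|,|v|\le\ell}$ have $a$th singular value at least $\gamma$;*
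   - *$|\mu_1(z)-\mu_2(z)|\ge\delta$ for some word $z$ with $|z|\le2\ell$.*

Counting signs thus gives an exact binomial p-value, and $O(\log(1/\alpha))$ signs bring both error probabilities below $\alpha$. Dependence on $D$ and $\gamma$ is usual in spectral learning [10]. For generic HMMs, a logarithmic $\ell$ already attains full rank [11].

The proof uses three lemmas. Throughout this section,
$$m=b+1,\qquad \varepsilon=\frac1{15m},\qquad\kappa=\frac1{180m^4}.$$

### A. Guarded Gaps

**Definition 5 (Witness).** A *witness* of size $\Lambda\ge1$ and degree $L\ge1$ is a list $(s_i,u_i,v_i)_{i=0}^b$ of stream indices and real polynomials with $\|u_iv_j\|\le\Lambda$ and $\deg(u_iv_j)\le L$. Put $f_{ij}=u_iv_j-\mathbf 1_{i=j}$, so that $\|f_{ij}\|\le2\Lambda$. The witness is *accurate* if $|\mu_{s_i}(f_{ij})|\le\kappa/2$ for all $i,j$.

Fix a witness, accurate or not, and an integer $g\ge4L\Lambda/\kappa$. Call a word $w$ *$i$-good* if $|w|<g$ and every factor $w'$ of $w$ satisfies $|\#^{w'}(f_{ij})|\le\kappa g$ for all $j$. The empty word is good, and factors of good words are good. The *guarded gap* is
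$$C_i=\frac1g\sum_{w\ i\text{-good}}w,\qquad\text{with}\quad\|C_i\|\le1.$$

**Lemma 4 (Decoupling in Norm).** *For all $i,j$, $\;\|C_if_{ij}C_j\|\le6\kappa$.*

*Proof.* Fix a word $w$ of length $n$. There are $t_0,t_1$ such that $w_1^t$ is $i$-good exactly for $t\le t_1$, and $w_{t'+1}^n$ is $j$-good exactly for $t'\ge t_0$. The coefficient of $w$ is
$$g^{-2}\sum_{t\le t',\;t\le t_1,\;t'\ge t_0}f_{ij}\big(w_{t+1}^{t'}\big).$$
The terms with $t_0\le t\le t'\le t_1$, if any, add up to the count of $f_{ij}$ in a factor of an $i$-good word. Their sum has absolute value at most $\kappa g$.

Every other term has $t<t_0\le t'$ or $t\le t_1<t'$. Since $\deg f_{ij}\le L$, at most $2L$ values of $t$ contribute, each by at most $2\Lambda$. These terms total at most $4L\Lambda\le\kappa g$.

So each coefficient has absolute value at most $2\kappa/g$. It vanishes unless $n<3g$. ∎

### B. A Bounded Determinant

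**Lemma 5 (Determinant Collision).** *There is a procedure that reads $N=33m^3g$ symbols from each stream and writes one sign, such that:*

1. *If $R\le b$, the sign is fair.*
2. *Fix input blocks in which, for each $i$, all factors of block $s_i$ shorter than $g$ are $i$-good. On these blocks the sign is $+1$ with probability at least $9/10$.*

*Proof.* Let $\theta=e^{2\pi\sqrt{-1}/m}$ and $h=30m^2g$. Define $X$, and polynomials $Q_i,Q_i^0$ with coefficients in $\mathbb C^m$, by
$$X=\sum_{l=0}^b\theta^l\,v_lC_l^2u_l,$$
$$Q_i=\frac1{\sqrt m}\big(C_iu_iX^jv_iC_iG_h\big)_{j=0}^b,\qquad Q_i^0=\frac1{\sqrt m}\big(\theta^{ij}C_i^{2j+2}G_h\big)_{j=0}^b.$$

*Norm bound.* Let $P$ be the matrix of polynomials $P_{il}=C_iu_iv_lC_l$, and let $\Omega=\operatorname{diag}(\theta^l)$. Then
$$C_iu_iX^jv_iC_i=\big((P\Omega)^jP\big)_{ii}.$$
Measure such matrices by the largest row sum of the norms of their entries. This norm is submultiplicative. By Lemma 4, $P$ is within $6m\kappa$ of $\operatorname{diag}(C_i^2)$, which has norm at most one. Therefore
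$$\big\|C_iu_iX^jv_iC_i-\theta^{ij}C_i^{2j+2}\big\|\le(1+6m\kappa)^m-1\le12m^2\kappa=\varepsilon/m .$$
It follows that $\|Q_i-Q_i^0\|\le\varepsilon$.

Each coefficient of $C_i^{2j+2}G_h$ lies in $[0,1/h]$, and its degree is less than $2mg+h$. So $\|Q_i^0\|\le1+2mg/h=1+\varepsilon$. Hence $\tilde Q_i=Q_i/(1+2\varepsilon)$ has norm at most one.

*Procedure.* For $i=0,\dots,b$ in turn, let $x$ be the unused part of stream $s_i$. With probability $|\tilde Q_i(x_1^n)|$, use up $n$ symbols and let $r_i$ be the unit vector in the direction of $\tilde Q_i(x_1^n)$. With the remaining probability, use nothing and set $r_i=0$. Each $Q_i$ has degree at most $3mg+h\le33m^2g$, so $N$ symbols per stream suffice.

Let $F=(\theta^{ij}/\sqrt m)$ be the unitary Fourier matrix, with rows $F_i$. Write a sign with conditional mean
$$\operatorname{Re}\frac{\det(r_0,\dots,r_b)}{\det F}.$$
This lies in $[-1,1]$ by Hadamard's inequality.

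*Exactness.* Given the input and the earlier steps, the mean of $r_i\mathbf 1\{\text{step }i\text{ uses }n\text{ symbols}\}$ is $\tilde Q_i(x_1^n)$. Successive steps on a stream thus correspond to multiplication of polynomials. Expanding the determinant shows that its expectation is (1), with
$$y_i=\frac{C_iu_i}{\sqrt m\,(1+2\varepsilon)},\qquad y_i'=v_iC_iG_h .$$
Proposition 1 proves claim (1).

*Bias.* On the blocks of claim (2), $\overline{C_i^{2j+2}G_h}=1$ wherever step $i$ starts. So $\bar Q_i^0=F_i$ there. The mean of $r_i$, given the earlier steps, is therefore within $3\varepsilon$ of $F_i$.

In the expected determinant, replace $r_b$ with its conditional mean, and then with $F_b$. By Hadamard's inequality, the value changes by at most $3\varepsilon$. Repeat for $r_{b-1},\dots,r_0$. The sign has mean at least $1-3m\varepsilon=4/5$, which proves claim (2). ∎

### C. Data Requirements

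**Lemma 6 (Concentration).** *Let $\mu$ have memory at most $\tau$, and let $f$ be real of degree at most $L$. Given any past, the next $n$ symbols $w$ satisfy, with probability at least $1-2e^{-y^2/2}$,*
$$\big|\#^w(f)-(n+1)\mu(f)\big|\le\|f\|\,(L+2\tau)\big(1+2y\sqrt{n+L}\big).$$

*Proof.* The count differs from $Z=\sum_{t=0}^n\bar f(S^tx)$ by at most $L\|f\|$. The mean of $Z$, given the past, is within $2\tau\|f\|$ of $(n+1)\mu(f)$.

Reveal the $n+L$ relevant symbols one at a time. At each step, at most $L$ terms involve the new symbol, and their conditional means change by at most $2\|f\|$ each. The terms lying wholly after it have a conditional total within $2\tau\|f\|$ of its stationary value, both before and after the step. So the martingale increments are at most $2\|f\|(L+2\tau)$. Apply Azuma's inequality. ∎

*Proof of Proposition 4.* Put
$$\Lambda=\frac{8D}{\gamma\delta},\quad\eta=\frac\kappa{8\Lambda},\quad n=\Big\lceil\frac\tau\eta\Big\rceil,\quad L=4\ell+n,\quad K=\Big\lceil\frac{\Lambda(L+2\tau)}\kappa\Big\rceil,\quad g=K^4.$$
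Each round reads a pilot block, builds a witness, and applies Lemma 5 to the symbols that follow. All probabilities below are conditional on earlier rounds.

*Pilot.* From a pilot word $w$ of stream $s$, compute $\hat\mu_s(z)=\#^w(z)/(|w|+1)$ for $|z|\le2\ell$. Under the hypotheses of claim (2), Lemma 6 shows that a polynomial pilot length makes all errors at most $\eta$, with probability at least $19/20$.

Check that both estimated matrices have $a$th singular value at least $\gamma/2$, and that some word $z$ has estimated probabilities differing by at least $\delta/2$. If a check fails, write a fair sign. When all errors are at most $\eta$ the checks pass, because $D\eta\le\gamma/2$ and $2\eta\le\delta/2$.

*Witness.* Assign $a$ slots to stream 1, and the other $b+1-a\le a$ slots to stream 2. The leading singular vectors give polynomials $u_i,v_i'$ of degree at most $\ell$ with
$$\hat\mu_{s_i}(u_iv_j')=\mathbf 1_{i=j}\qquad\text{whenever }s_i=s_j.$$
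Their coefficient $\ell_1$ norms are at most $\sqrt D$ and $2\sqrt D/\gamma$, respectively.

Let $e_s$ be the affine function of $z$ whose estimated mean is $1$ on stream $s$ and $0$ on the other stream. Its $\ell_1$ norm is at most $4/\delta$. Set $v_j=v_j'G_ne_{s_j}$. This is a witness of size $\Lambda$ and degree $L$, whatever the sources are. Claim (1) now follows from Lemma 5, applied to the unread streams given the pilot.

*Accuracy.* By construction,
$$\hat\mu_{s_i}(u_iv_j')\,\hat\mu_{s_i}(e_{s_j})=\mathbf 1_{i=j}\qquad\text{for all }i,j.$$
If the pilot errors are at most $\eta$, replacing $\hat\mu$ with $\mu$ changes this product by at most $2\Lambda\eta$. Definition 4 gives, for real polynomials $p,e$,
$$|\mu(pG_ne)-\mu(p)\mu(e)|\le2\|p\|\,\|e\|\,\tau/n .$$
Hence $|\mu_{s_i}(f_{ij})|\le4\Lambda\eta=\kappa/2$, and the witness is accurate.

*Good blocks.* For an accurate witness, apply Lemma 6 with $y=K/20$. A given factor of block $s_i$ shorter than $g$ satisfies
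$$|\#^w(f_{ij})|\le\frac{\kappa g}2+2\kappa K\big(1+2y\sqrt{2g}\big)\le\kappa g,$$
except with probability $2e^{-K^2/800}$. There are at most $m^2(N+1)g\le34K^{10}$ conditions, and $K\ge180m^4\ge2880$. All conditions therefore hold with probability at least $19/20$. By Lemma 5, the sign is $+1$ with probability at least $(19/20)^2(9/10)>4/5$.

*Time.* For a block $x$, associate with each polynomial $p$ the upper triangular matrix $[p(x_{t+1}^{t'})]_{0\le t\le t'\le N}$. This map preserves sums and products. The matrices of $u_i,v_i',e_s,G_n,G_h$ and $C_i$ can be computed directly in polynomial time. Polynomially many matrix operations then give every coefficient used in Lemma 5. ∎

**Remark 1.** Put all $b+1$ slots on one stream and take $v_j=v_j'$. The same proof gives a polynomial exact test of "rank at most $b$", against sources of bounded memory whose $(b+1)$th singular value is at least $\gamma$.

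## IX. Limits of Annihilation

We now allow arbitrary circuits, with unlimited time and memory. Write $\mathrm{Out}_P(w)$ for the probability that the output begins with $w$ when the input has law $P$.

**Lemma 7 (Semicontinuity).** *If $P_n\to P$ weakly and $P\ge cP'$, then $\liminf_n\mathrm{Out}_{P_n}(w)\ge c\,\mathrm{Out}_{P'}(w)$.*

*Proof.* The probability of writing $w$ after reading at most $t$ symbols of each stream is the integral of a nonnegative function of finitely many coordinates. Let $n\to\infty$, and then let $t\to\infty$. ∎

Given ergodic $\mu,\nu$, let $\rho=(\mu+\nu)/2$. The *switching source* $\rho_\epsilon$ runs a sample of $\rho$, and after each symbol restarts with a fresh sample with probability $\epsilon$. It is stationary. It is mixing, since a long interval almost always contains a restart. As $\epsilon\to0$, it converges weakly to $\rho$.

If $(\alpha,A_\sigma,\omega)$ represents $\rho$, then $\rho_\epsilon$ is represented by the matrices
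$$A_\sigma\big((1-\epsilon)I+\epsilon\,\omega\alpha\big).$$
So its rank is at most the joint rank of $\mu$ and $\nu$. If these are irreducible HMMs, then $\rho_\epsilon$ is an irreducible HMM on the disjoint union of their states.

**Proposition 5 (Unavoidable Blindness).** *Suppose a circuit returns FWN whenever both inputs come from the same ergodic source of rank at most $b$. Let $\mu,\nu$ be ergodic with $R\le b$, and let $W$ be the law of FWN. Then*
$$\mathrm{Out}_{\mu\times\nu}(w)\le4W(w)\qquad\text{for every word }w.$$
*In particular, an infinite output almost surely has all the limiting word frequencies of FWN.*

*Proof.* The output on $\rho_\epsilon\times\rho_\epsilon$ is FWN, and these input laws converge to $\rho\times\rho\ge\frac14\,\mu\times\nu$. Apply Lemma 7. The bound makes the law of an infinite output absolutely continuous with respect to $W$. ∎

Thus the circuit of Proposition 3 detects every ergodic pair that any such circuit can detect.

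Let $\mathcal H[a,b]$, for $1\le a\le b$, be the class of stationary sources of rank at least $a$ that are generated by an irreducible HMM with at most $b$ states.

**Corollary 4 (The Factor of Two).** *Some circuit annihilates $\mathcal H[a,b]$ if and only if $b<2a$. In that case a finite-state circuit annihilates the larger class of all ergodic sources with rank in $[a,b]$.*

*Proof.* If $b<2a$, combine Lemma 3 and Corollary 2, with $B=2b$.

Now let $b\ge2a$. Consider a deterministic cycle of $a$ hidden states. On leaving one distinguished state it emits $1$ with probability $p\in(0,1)$. All other emissions are $0$. The matrix
$$\big[\mu(1\,0^i\;0^{a-1-j}\,1)\big]_{0\le i,j<a}$$
is diagonal and nonsingular, so this source has rank $a$.

Two values of $p$ give distinct $\mu,\nu\in\mathcal H[a,b]$. Their switching source has $2a\le b$ states. By Lemma 3, $\rho$ has a nonzero minor of order $a$, and this minor remains nonzero for small $\epsilon$. So $\rho_\epsilon\in\mathcal H[a,b]$. The proof of Proposition 5 shows that a circuit returning FWN on equal sources in this class is blind to $(\mu,\nu)$. ∎

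**Corollary 5 (Unbounded Automata).** *No circuit annihilates the class of all stationary PFSAs with positive transition probabilities.*

*Proof.* Take distinct $\mu,\nu$ in the class. The stationary Markov chain of order $n$ with the same $(n+1)$-symbol marginals as $\rho$ also belongs to the class. These chains converge weakly to $\rho$. Use them in place of $\rho_\epsilon$. ∎

The circuit of [1] begins by making independent copies of a stream. An exact version of that step needs more prior knowledge than annihilation does.

**Corollary 6 (No Exact Stream Copy).** *If $a<b$, no circuit turns one stream from an arbitrary $\mu\in\mathcal H[a,b]$ into a pair with law $\mu\times\mu$.*

*Proof.* Let $\mu$ be the cycle above, and let $\nu\ne\mu$ have one state. Then $\rho_\epsilon\in\mathcal H[a,b]$ for small $\epsilon$. If a copying circuit existed, Lemma 7 would give $\rho\times\rho\ge\frac12\,\mu\times\mu$. But the pairs of streams having the word frequencies of $\mu$ have measure $1/4$ under $\rho\times\rho$, and measure one under $\mu\times\mu$. ∎

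## X. Conclusion

Hidden Markov streams can be annihilated exactly when their rank is known to within a factor of two, and this factor is sharp. Finite memory suffices for annihilation, and polynomial resources suffice for a constant bias. For $a<b<2a$, sources can be compared exactly even though they cannot be copied exactly. The optimal data requirement of an exact circuit remains open.
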